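# A Direct Proof of the Hardness of Clearing Financial Networks with Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

### Abstract

Credit default swaps (CDSs) make it hard to work out who pays whom after a financial shock. Schuldenzucker, Seuken and Battiston showed that, for non-degenerate networks and sufficiently small constant $\varepsilon$, finding an $\varepsilon$-approximate clearing vector without default costs is PPAD-complete. Their proof and its later simplifications import the hardness of generalized circuits or of Pure-Circuit.

We give a short proof that imports neither result. It starts from End-of-Line, the problem that defines PPAD, and consists of one financial gadget and one explicit circuit of linear size. It needs no Sperner problem, averaging or sorting, and it works for every fixed $0<\varepsilon\le10^{-7}$. We also give a short proof of the companion theorem: for any fixed nonzero default costs and sufficiently small $\varepsilon$, it is NP-complete to distinguish non-degenerate networks with an exact solution from those with no $\varepsilon$-solution.

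## 1 Introduction

The crisis of 2008 showed how difficult it can be to trace losses through a web of financial contracts. The *clearing problem* isolates this task: given the banks' assets and contracts, determine what fraction of its obligations each bank pays. For networks of plain debt, the answer can be found in polynomial time (Eisenberg and Noe, 2001), even if default destroys value (Rogers and Veraart, 2013).

A *credit default swap* obliges one bank to pay a second when a third defaults. Schuldenzucker, Seuken and Battiston (2017), henceforth SSB, proved two main theorems about non-degenerate networks with such contracts. For sufficiently small constant $\varepsilon$:

1. With default costs, it is NP-complete to distinguish networks that have an exact solution from networks that have no $\varepsilon$-solution.
2. Without default costs, it is PPAD-complete to find an $\varepsilon$-solution.

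In this paper, we prove both theorems in full (Sections 3 and 4). The hardness proofs assume only the NP-hardness of 3SAT and the definition of PPAD.

The second theorem is the deeper one. SSB derive it from the hardness of generalized circuits with constant error (Rubinstein, 2018), using a gadget for each of five gate types. Ioannidis, de Keijzer and Ventre (2023) start instead from the Pure-Circuit problem of Deligkas et al. (2022). So do Dohn, Hansen and Klinkby (2024), whose reduction is the simplest earlier one that we know. Both papers use a stricter notion of approximate solution and obtain explicit constants. Čertík (2026) determines sharp approximation thresholds, again from Pure-Circuit. Our constant is far smaller than those in these three papers.

In the simplest of these proofs, most of the work lies in the imported theorem. The hardness proof for Pure-Circuit first needs the hardness of a high-dimensional Sperner problem. It then evaluates many copies of the labeling circuit and passes their outputs through a sorting network. Our proof replaces this entire chain by Lemmas 3 and 4. For a reader who prefers to assume Pure-Circuit, Lemma 3 alone suffices (Remark 1).

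A recent preprint (OpenAI, 2026) announces a quasilinear reduction from End-of-Line to generalized circuits that tolerates a constant fraction of failed gates. We neither use nor obtain that kind of robustness.

### Techniques Used

For the decision problem, we arrange that the defaulting banks form a kernel of a directed graph, and we apply the construction of Chvátal (1973). The underlying fact, that default costs leave a gap in the possible recovery rates, is already used by SSB.

For the search problem, we run every edge of the End-of-Line graph along the *same* ring in the plane. Vertex names are stored in two registers, which report when they cannot be read reliably. The ring has constant size, so constant precision suffices, and one copy of each input circuit is enough. To our knowledge, this construction is new.

Several of its ingredients are not. Surrounding a path by colored bands goes back to Hirsch, Papadimitriou and Vavasis (1989), Papadimitriou (1994) and Chen and Deng (2009). Updating two blocks of coordinates in turn appears in Rubinstein (2018). Our Boolean gates obey the three-valued rules used by Deligkas et al. (2022), and our selector is the classical hazard-free multiplexer (Huffman, 1957). The source and sink banks, the use of CDSs to invert and amplify, and both membership arguments follow SSB.

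### Basic Notation

Let $[z]=\min(1,\max(0,z))$, and write $z=z'\pm\eta$ for $|z-z'|\le\eta$. All input data and fixed parameters are rational.

## 2 Financial Networks with Credit Default Swaps

### 2.1 The Model

A *financial system* has a finite set $N$ of banks, external assets $e_i\ge0$, and default cost parameters $\alpha,\beta\in[0,1]$. Bank $i$ may write to bank $j$ a debt contract of notional $c^\emptyset_{i,j}\ge0$, and a CDS of notional $c^k_{i,j}\ge0$ on a *reference entity* $k$. The banks named in a contract are distinct, and every reference entity writes some debt. The system is *non-degenerate* if every writer of a CDS also writes some debt.

At recovery rates $r\in[0,1]^N$, the liabilities, the assets, and the assets after default costs are

$$l_{i,j}=c^\emptyset_{i,j}+\sum_k c^k_{i,j}(1-r_k),\qquad l_i=\sum_j l_{i,j},$$

$$a_i=e_i+\sum_j r_jl_{j,i},\qquad a_i'=\alpha e_i+\beta\sum_j r_jl_{j,i}.$$

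Put $F_i(r)=1$ if $a_i\ge l_i$, and $F_i(r)=a_i'/l_i$ otherwise. An *exact solution* is a fixed point of $F$.

### 2.2 Approximate Solutions

**Definition 1** (SSB). A vector $r\in[0,1]^N$ is an *$\varepsilon$-solution* if every bank $i$ satisfies at least one of

$$r_i\ge1-\varepsilon\quad\text{and}\quad a_i\ge(1-\varepsilon)l_i,\tag{S}$$

$$r_i=a_i'/l_i\pm\varepsilon\quad\text{and}\quad a_i<(1+\varepsilon)l_i.\tag{D}$$

In a non-degenerate system, a bank either writes nothing, so that $l_i=0$ and $F_i=1$, or has $l_i$ bounded below by its positive total debt. For banks of the second kind, the ratios $a_i/l_i$ and $a_i'/l_i$ are therefore Lipschitz in the maximum norm, with a common constant $M\ge1$ of polynomial bit length.

### 2.3 Standard Systems

All our hard instances consist of a source $s$, a sink $t$, and *ordinary* banks. Each bank except $t$ owes a debt of $1$ to $t$, and there are no other debts. Each CDS is written by $s$, is held by an ordinary bank, and refers to another ordinary bank. The external assets of $s$ are twice the total notional it writes. Other external assets are zero unless specified.

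Such a *standard system* is non-degenerate. For $\varepsilon\le1$, condition (D) cannot hold at $s$. Thus, in every $\varepsilon$-solution and for every ordinary bank $i$,

$$r_s\ge1-\varepsilon,\qquad l_i=1,\qquad a_i=e_i+r_s\sum_k c^k_{s,i}(1-r_k).\tag{1}$$

## 3 The Complexity of the Decision Problem with Default Costs

**Theorem 1** (SSB). *Fix $\alpha,\beta\in[0,1]$, not both $1$. Let $\gamma=1-(\alpha+\beta)/2$ and fix $0<\varepsilon\le\gamma/20$. The following promise problem is NP-complete: given a non-degenerate financial system with parameters $\alpha,\beta$, answer Yes if it has an exact solution and No if it has no $\varepsilon$-solution.*

*Proof of Theorem 1, membership.* Round an exact solution to multiples of $1/\lceil2M/\varepsilon\rceil$. Each recovery rate and each ratio from Section 2.2 moves by at most $\varepsilon/2$. Banks that had $a_i\ge l_i$ now satisfy (S), and the others satisfy (D). Hence Yes instances have an $\varepsilon$-solution of polynomial length, which serves as a witness. No instances have none. ∎

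### 3.1 Reducing Satisfiability to Kernels

A *kernel* of a directed graph is a vertex set $K$ such that a vertex belongs to $K$ exactly when none of its out-neighbors does.

**Lemma 1** (Chvátal, 1973). *Deciding whether a loopless directed graph of out-degree at most four has a kernel is NP-hard.*

*Proof.* Given a 3SAT formula, join the two literals of each variable by arcs in both directions. For each clause, add a directed triangle, with arcs from each of its vertices to the literals of the clause.

The kernel condition at the literals says that $K$ contains exactly one literal of each variable. If $K$ contains a literal of a clause, the condition at its triangle is met by omitting all three vertices. Otherwise, membership in $K$ must alternate around the triangle, which is impossible. So kernels correspond to satisfying assignments. ∎

### 3.2 Reducing Kernels to Financial Systems

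*Proof of Theorem 1, hardness.* Given a graph as in Lemma 1, form the standard system with one ordinary bank per vertex. This bank has external assets $1/2$ and holds a CDS of notional $2/\gamma$ on each out-neighbor.

Given a kernel $K$, set $r_i=\alpha/2$ on $K$ and $r_i=1$ elsewhere. A bank in $K$ receives no payments, so $F_i(r)=\alpha/2$. Every other ordinary bank receives at least $1/\gamma\ge1$. Thus $r$ is an exact solution.

Conversely, given an $\varepsilon$-solution, let $K$ be the set of ordinary banks satisfying (D). Banks outside $K$ have $r_i\ge1-\varepsilon$. A bank in $K$ receives less than $1/2+\varepsilon$, so

$$r_i\le\alpha/2+\beta(1/2+\varepsilon)+\varepsilon\le1-\gamma+2\varepsilon\le1-\gamma/2.$$

If a vertex $i$ has an out-neighbor in $K$, then (1) gives $a_i\ge3/2-\varepsilon\ge1+\varepsilon$, so $i\notin K$. If it has none, then $a_i\le1/2+8\varepsilon/\gamma<1-\varepsilon$, so $i\in K$. Hence $K$ is a kernel. ∎

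## 4 The Complexity of Finding a Solution without Default Costs

**Theorem 2** (SSB). *Fix $0<\varepsilon\le10^{-7}$. Finding an $\varepsilon$-solution of a non-degenerate financial system with $\alpha=\beta=1$ is PPAD-complete.*

*Proof of Theorem 2, membership.* We use the following standard fact (Etessami and Yannakakis, 2010, Proposition 2.2). For self-maps $F$ of a unit cube that are computable in polynomial time and have a Lipschitz constant of polynomial bit length, finding $r$ with $\|F(r)-r\|_\infty\le\varepsilon$ is in PPAD. Here each $F_i$ is either constantly $1$ or equal to $[a_i/l_i]$, so the fact applies. Such an $r$ satisfies (S) where $a_i\ge l_i$ and (D) elsewhere. ∎

For hardness, we reduce from the defining problem of PPAD (Papadimitriou, 1994).

**Definition 2** (End-of-Line). The input consists of Boolean circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(\mathbf0)=\mathbf0\ne S(\mathbf0)$. The task is to find an *end*: a string $w$ with $P(S(w))\ne w$, or with $S(P(w))\ne w$ and $w\ne\mathbf0$.

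### 4.1 Affine Circuits

Fix $C=1000$ and $\delta=1/1000$.

**Definition 3** (Affine Circuit). An *affine circuit* is a finite set of nodes. Each node $z$ has an affine function $L_z$ of at most two nodes, with $|L_z|\le C$ whenever the arguments lie in $[0,1]$. Cycles are allowed. A *solution* gives each node a value in $[0,1]$ such that $z=[L_z]\pm\delta$ for all $z$.

Call a node *low* if its value is at most $\delta$, *high* if it is at least $1-\delta$, and *pure* in either case. We read low as the bit $0$ and high as the bit $1$. A tuple is pure if all its nodes are. We write $W\equiv w$ if $W$ is pure and spells the same bits as $w$.

We define nodes using the following shorthand, where $A$ and $B$ are affine expressions:

$$\neg w=[2-3w],\qquad w\wedge w'=[3w+3w'-4],\qquad w\vee w'=[3w+3w'-1],$$

$$\langle A>B\rangle=\langle B<A\rangle=[A-B],$$

$$\operatorname{sel}(c;w,w')=(c\wedge w)\vee(\neg c\wedge w')\vee(w\wedge w').$$

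**Lemma 2** (Logic). *In every solution, the following hold.*

1. *Negation exchanges low and high. A conjunction is low if one input is low, and high if both are high. The dual holds for disjunction. In particular, Boolean circuits compute correctly on pure inputs.*
2. *The test $\langle A>B\rangle$ is low if $A\le B$, and high if $A\ge B+1$.*
3. *The selector copies a pure $w$ if $c$ is high, and a pure $w'$ if $c$ is low. If $w$ and $w'$ are pure and agree, it copies their bit for every value of $c$.*

*Proof.* In each case of the first two parts, the bracketed expression is at most $0$ or at least $1$, as required. The third part follows from the first. ∎

### 4.2 Reducing Affine Circuits to Financial Systems

**Lemma 3** (Affine Gadget). *Given an affine circuit, one can construct in polynomial time a standard system with $\alpha=\beta=1$ and three ordinary banks $z,\bar z,\hat z$ per node $z$, with the following property. For every $\varepsilon$-solution $r$ with $\varepsilon\le10^{-7}$, the values $r_z$ solve the circuit.*

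*Proof.* Write

$$1-L_z/C=e+\sum_j c_j\lambda_j$$

with one term per input $w$, where $c_j\ge0$ and $\lambda_j$ is either $w$ or $1-w$. This function takes values in $[0,2]$. Its minimum is $e$ and its maximum is $e+\sum_jc_j$, so $e\ge0$ and $\sum_jc_j\le2$. Set up the banks as follows.

- Bank $\bar z$ holds a CDS of notional $1$ on $z$.
- Bank $\hat z$ has external assets $e$. For each $j$, it holds a CDS of notional $c_j$, on $\bar w$ if $\lambda_j=w$ and on $w$ if $\lambda_j=1-w$.
- Bank $z$ holds a CDS of notional $C$ on $\hat z$.

At an ordinary bank, each of (S) and (D) implies $r_i=[a_i]\pm\varepsilon$. Replacing $r_s$ by $1$ in (1) changes $[a_i]$ by at most $\varepsilon$, because $[(1-\varepsilon)A]\ge[A]-\varepsilon$ for $A\ge0$. Hence

$$r_i=\Big[e_i+\sum_kc^k_{s,i}(1-r_k)\Big]\pm2\varepsilon.$$

Applying this to the three kinds of bank in turn gives

$$1-r_{\bar w}=r_w\pm2\varepsilon,\qquad r_{\hat z}=[1-L_z(r)/C]\pm6\varepsilon,\qquad r_z=[L_z(r)]\pm(6C+2)\varepsilon.$$

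The last step uses $C(1-[1-L_z/C])=\max(0,L_z)$. Finally, $(6C+2)\varepsilon<\delta$. ∎

*Remark 1.* The node $[2-3w-3w']$ implements the NOR gate of Pure-Circuit, and the pair $[4w-1]$, $[4w-2]$ implements its PURIFY gate. So Lemma 3 already gives Theorem 2 if one assumes that Pure-Circuit is PPAD-hard. We do not assume this.

### 4.3 Reducing End-of-Line to Affine Circuits

Fix an instance $(S,P)$. Our circuit has two *control nodes* $p,q$ and two *registers* $U,V$ of $n$ nodes each. All other nodes are computed from these, and equations (3) and (4) close the loop. Operations on tuples act bit by bit. We abbreviate two affine expressions:

$$x=35+300(p-q),\qquad y=200-300(p+q).$$

**Reading the registers.** Let

$$u_i=\langle10U_i>5\rangle,\qquad \mathrm{ok}_U=\bigwedge_i\big(\langle10U_i<3\rangle\vee\langle10U_i>7\rangle\big).$$

Define $v$ and $\mathrm{ok}_V$ from $V$ in the same way. Lemma 2 gives the following, and likewise for $V$:

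$$\mathrm{ok}_U\text{ not low}\ \Rightarrow\ u\text{ pure};\qquad U\text{ pure}\ \Rightarrow\ u\equiv U\text{ and }\mathrm{ok}_U\text{ high}.\tag{2}$$

**Writing the registers.** Let

$$u^+=\operatorname{sel}(\langle y>0\rangle;\,S(u),\,u),\qquad v^-=\operatorname{sel}(\langle y>0\rangle;\,P(v),\,v),$$

$$U=\operatorname{sel}(\langle x>0\rangle;\,v^-,\,u),\qquad V=\operatorname{sel}(\langle x>0\rangle;\,v\wedge\langle y<60\rangle,\,u^+).\tag{3}$$

**Writing the control nodes.** Let $\mathrm{eq}$ be a Boolean circuit that tests two strings for equality. For $k\in\{20,30,40,50\}$, let

$$R_k=\langle x>k\rangle\vee\langle x<-k\rangle\vee\langle y<-k\rangle\vee\Big(\langle y>k\rangle\wedge\bigvee_iv_i\Big).$$

Finally, let

$$\mathrm{ok}=\big(\langle x<-10\rangle\wedge\mathrm{ok}_U\big)\vee\big(\langle x>10\rangle\wedge\mathrm{ok}_V\big)\vee\big(\mathrm{ok}_U\wedge\mathrm{ok}_V\wedge\mathrm{eq}(v,u^+)\big),$$

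$$p=\mathrm{ok}\wedge R_{20}\wedge\neg R_{40},\qquad q=\mathrm{ok}\wedge R_{30}\wedge\neg R_{50}.\tag{4}$$

Every affine function used has at most two arguments and is bounded by $C$. There are $O(n+|S|+|P|)$ nodes.

For intuition, picture the square ring $20<\max(|x|,|y|)<51$. On its left half, $u$ is kept and $v$ is computed from it. On its right half, the roles are reversed. The intended relation is $v=S(u)$ at the top and $v=u$ at the bottom, so each clockwise lap advances one step along the line. When $v=\mathbf0$, the right side instead extends up to the point $(35,200)$, where $p=q=0$ and $V$ is reset.

As we cross the ring, (4) prescribes the values $00,10,11,01,00$ for $(p,q)$, changing one bit at a time. Yet at every point of the ring, both $p$ and $q$ are far from $0$ and $1$. So a solution can lie there only if $\mathrm{ok}$ is impure, which happens only when the handover between the registers fails. We now give the proof.

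**Lemma 4** (Ring Circuit). *In every solution of this circuit, at least one of $u,v$ is pure and spells an end.*

*Proof.* Suppose not. Then, if $u$ is pure, we have $P(S(u))=u$. This also gives $S(u)\ne\mathbf0$, since otherwise $u=P(\mathbf0)=\mathbf0$ and $S(\mathbf0)=\mathbf0$. Likewise, if $v$ is pure and nonzero, we have $S(P(v))=v$. We use Lemma 2 and (2) throughout.

*Step 1: $p$ and $q$ are not both low.* Otherwise $x=35\pm1$ and $y\ge199$. Then (3) gives $V\equiv\mathbf0$, so $v\equiv\mathbf0$ and $\mathrm{ok}_V$ is high. Thus $\mathrm{ok}$ and $R_{20}$ are high and $R_{40}$ is low. This makes $p$ high, a contradiction.

By (4), it follows that $\mathrm{ok}$ is not low.

*Step 2: locating $(x,y)$.* If $x\le10$, the second term of $\mathrm{ok}$ is low, so $\mathrm{ok}_U$ is not low and $u$ is pure. Symmetrically, $v$ is pure if $x\ge-10$. By (3),

$$x\le0\text{ and }y\ge1\quad\Rightarrow\quad v\equiv S(u)\ne\mathbf0.\tag{5}$$

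So $v$ is pure whenever $y\ge1$. Define

$$\rho=\begin{cases}|x|&\text{if }y\ge1\text{ and }v\equiv\mathbf0,\\ \max(|x|,|y|)&\text{otherwise.}\end{cases}$$

Then $R_k$ is low if $\rho\le k$ and high if $\rho\ge k+1$. Step 1 and (4) therefore give $20<\rho<51$. This has two consequences.

- **(a)** If $y\ge51$, then $v\equiv\mathbf0$. Hence $v\wedge\langle y<60\rangle\equiv v$ whenever $v$ is pure.
- **(b)** If $|x|\le20$, then either $y<-20$, or $y>20$ and $v$ is pure and nonzero. In both cases, $\langle y>0\rangle$ is pure.

*Step 3: $\mathrm{ok}$ is high.* We distinguish three cases.

- Let $x\le0$. Then $U\equiv u$, so $\mathrm{ok}_U$ is high. If $x\le-11$, the first term of $\mathrm{ok}$ is high. Otherwise $u^+$ is pure by (b), and $V\equiv u^+$. So $\mathrm{ok}_V$ is high, $v\equiv u^+$, and the third term is high.

- Let $x\ge1$. Then $V\equiv v$ by (a), so $\mathrm{ok}_V$ is high. If $x\ge11$, the second term is high. Otherwise $v^-$ is pure by (b), and $U\equiv v^-$. So $\mathrm{ok}_U$ is high and $u\equiv v^-$. By (b), $u^+$ spells either $v$, or $S(P(v))$ with $v\ne\mathbf0$. In both cases $u^+\equiv v$, and the third term is high.

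- Let $0<x<1$. Then $u$ and $v$ are pure, and so are $u^+$ and $v^-$ by (b). The first two terms of $\mathrm{ok}$ are low, so the third is not, and hence $v\equiv u^+$. Since $P(S(u))=u$, we also have $u\equiv v^-$. Together with (a), this shows that the two data inputs of each selector in (3) are pure and agree. So $U$ and $V$ are pure, and the third term is high.

*Step 4: the contradiction.* At most one of the four nodes $R_k$ is impure, since this requires $k<\rho<k+1$. By Step 3 and (4), one of $p,q$ is therefore pure. It cannot be high, as that would give $y<-99$ and $\rho>99$. So it is low. Using $|x|<51$, we obtain

$$y=200-|x-35|-600\min(p,q)>100.$$

Now (a) gives $v\equiv\mathbf0$, and (5) gives $x>0$. Thus $\rho=x$.

- If $p$ is low, then $x<36$. By Step 1, $q$ is not low, so $x>30$. Then $R_{20}$ is high and $R_{40}$ is low, so $p$ is high.
- If $q$ is low, then $x>34$. By Step 1, $p$ is not low, so $x<41$. Then $R_{30}$ is high and $R_{50}$ is low, so $q$ is high.

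Both cases are contradictory. ∎

*Proof of Theorem 2, hardness.* Given $(S,P)$, build the circuit above and convert it into a financial system by Lemma 3. Any $\varepsilon$-solution of that system yields a solution of the circuit. Round $u$ and $v$ to bit strings and test both. By Lemma 4, one of them is an end. ∎

## 5 Conclusion

We have derived the two main theorems of SSB directly from 3SAT and End-of-Line. With default costs, a network with one bank per vertex, plus a source and a sink, encodes the kernel problem. Without default costs, three banks evaluate a truncated affine function, and linearly many such functions encode End-of-Line at constant precision. We have not revisited the further results of SSB on default sets and naked CDSs, and we have not optimized $\varepsilon$.

Lemma 4 makes no reference to finance. It can serve as the starting point for any other problem in which truncated affine functions can be evaluated with sufficiently small constant error.

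## References

Čertík, M. (2026). Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855.

Chen, X. and X. Deng (2009). On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science* 410.

Chvátal, V. (1973). On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal.

Deligkas, A., J. Fearnley, A. Hollender and T. Melissourgos (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*. arXiv:2209.15149.

Dohn, S., K. A. Hansen and A. Klinkby (2024). Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717.

Eisenberg, L. and T. H. Noe (2001). Systemic risk in financial systems. *Management Science* 47.

Etessami, K. and M. Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39.

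Hirsch, M. D., C. H. Papadimitriou and S. A. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5.

Huffman, D. A. (1957). The design and use of hazard-free switching networks. *Journal of the ACM* 4.

Ioannidis, S. D., B. de Keijzer and C. Ventre (2023). Clearing financial networks with derivatives: From intractability to algorithms. arXiv:2312.05139.

OpenAI (2026). The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48.

Rogers, L. C. G. and L. A. M. Veraart (2013). Failure and rescue in an interbank network. *Management Science* 59.

Rubinstein, A. (2018). Inapproximability of Nash equilibrium. *SIAM Journal on Computing* 47.

Schuldenzucker, S., S. Seuken and S. Battiston (2017). The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, revised version.
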